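\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\boldsymbol{\delta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[Barycenters of dendritic measures]{Barycenters of dendritic measures
without multi-marginal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Kim, Pass and Schneider that
layerwise-Wasserstein barycenters of weak skeletal root measures belong to the
same class. In place of multi-marginal optimal plans and their limits, we use
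the minimal value of the barycenter problem, and the way it changes when a
point mass is added to or removed from each measure.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we give a simple proof of the main theorem of Kim, Pass and
Schneider \cite{KPS}, which says that a suitable average of plant root systems
is again a root system. In their model, a root is a probability measure carried
by finitely many Lipschitz curves, or limbs, parametrized by depth. Limbs may
branch as they descend, but two limbs which both carry mass may not merge. To
average several roots, one matches the depths which have equal fractions of the
mass above them, and takes a Wasserstein barycenter \cite{AC} in each of the
resulting horizontal layers. The theorem asserts that every such average obeys
the same rules; see Theorem~\ref{thm:main}. The difficulty is to exclude
merging, since the barycenter in a layer need not be unique and may jump as the
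depth varies.

The original proof, which is the only one we know of, lifts each layer to a
solution of a multi-marginal transport problem. It extracts limits of these
solutions along two sequences of layers, uses the stability of optimality,
averages the two limits, and then appeals to the Lipschitz invertibility of the
barycenter map on the support of a solution \cite{KP}. A separate case deals
with averaged limbs that coincide.

We dispense with the multi-marginal problem, and with all of these steps. We
work instead with the minimal value $V$ of the barycenter problem, which is
homogeneous, subadditive and continuous for elementary reasons. Given one point
in each of the layers being averaged, we ask how much mass can be split off at
these points, and averaged separately, at no extra cost. This quantity is upper
semicontinuous because $V$ is continuous. It cannot be positive for two choices
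of points with the same average, because a point mass is a barycenter only of
point masses; see Lemma~\ref{lem:key}. A merger in the barycenter therefore
forces a merger in one of the given roots.

The same lemma settles a point left implicit in \cite{KPS}. The averaged limbs
used there can overlap along whole intervals, and the non-merging condition is
verified in a form that disregards overlaps. Moving their unused portions aside
yields the condition as it is defined; see Section~\ref{sec:comparison}.

Several ingredients come from earlier work. The reduction to layers and the
family of averaged limbs are from \cite{KPS}. The fact that optimal transport
out of a barycenter does not split mass (Lemma~\ref{lem:nosplit}) is due, for
discrete measures, to Anderes, Borgwardt and Miller \cite[Lemma~1]{ABM}, and
the gluing argument behind it appears in \cite{CE,AC,ABM}. We prove what we
need of these. Part (iii) of Lemma~\ref{lem:key} takes the place of the
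Lipschitz estimate mentioned above, for which Brizzi, Friesecke and Ried
\cite{BFR} have given a direct derivation within the multi-marginal theory.
Barycenters for fibrewise transport metrics in a general setting are studied by
Kitagawa and Takatsu \cite{KT}.

Section~\ref{sec:layer} recalls layerwise-Wasserstein barycenters and collects
the facts we need about a single layer. Section~\ref{sec:skeletal} contains the
theorem, its proof, and a comparison with the formulation in \cite{KPS}.

\section{Layerwise Wasserstein barycenters}\label{sec:layer}

Fix weights $\lambda_1,\dots,\lambda_m>0$ with sum $1$. For
$p=(p_1,\dots,p_m)\in(\R^d)^m$ put $\Delta p=\sum_\alpha\lambda_\alpha p_\alpha$,
so that for every $x\in\R^d$,
\begin{equation}\label{eqn:variance}
\sum_\alpha\lambda_\alpha|x-p_\alpha|^2
=|x-\Delta p|^2+\sum_\alpha\lambda_\alpha|\Delta p-p_\alpha|^2 .
\end{equation}
For two finite measures of equal mass, $W_2^2$ denotes the minimum of
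$\int|x-x'|^2d\pi$ over their couplings $\pi$. We use only the following
textbook facts \cite{V03,V09}. The minimum is attained; $W_2$ is a separable
metric on the probability measures with finite second moment; it metrizes
weak-$*$ convergence of probability measures on a compact set; and on the line
it equals the $L^2$ distance between quantile functions.

If $\nu=(\nu^1,\dots,\nu^m)$ is a tuple of compactly supported, finite,
nonnegative measures on $\R^d$, all of the same mass, we set
\[
V(\nu)=\inf_\eta\sum_\alpha\lambda_\alpha W_2^2(\eta,\nu^\alpha),
\]
where $\eta$ runs over the measures of that mass. A minimizer is a
\emph{barycenter} of $\nu$. Tuples are added and compared componentwise, and
$\bd_p$ stands for the tuple $(\delta_{p_1},\dots,\delta_{p_m})$. By
\eqref{eqn:variance},
\begin{equation}\label{eqn:dirac}
V(\bd_p)=\sum_\alpha\lambda_\alpha|\Delta p-p_\alpha|^2 .
\end{equation}

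Disintegrate a probability measure $\mu$ on $\R^d\times\R_{\ge0}$ as
$d\mu_y(x)\,d\mu^V(y)$, where $\mu^V$ is the law of the depth $y$. Let
$F_\mu(y)=\mu^V([0,y])$, and let $F_\mu^{-1}$ be the quantile function. The
\emph{layers} of $\mu$ are the measures $\tilde\mu_l=\mu_{F_\mu^{-1}(l)}$,
defined for almost every $l\in[0,1]$.

\begin{definition}[\cite{KPS}]
The \emph{layerwise-Wasserstein distance} is given by
\[
d_{LW}^2(\mu,\mu')=W_2^2(\mu^V,\mu'^V)
+\int_0^1W_2^2(\tilde\mu_l,\tilde\mu'_l)\,dl .
\]
A \emph{layerwise-Wasserstein barycenter} of $\mu_1,\dots,\mu_m$ is a
probability measure $\mu$ minimizing
$\sum_\alpha\lambda_\alpha d_{LW}^2(\mu,\mu_\alpha)$.
\end{definition}

As observed in \cite[Proposition~2.5]{KPS}, this minimization decouples.

\begin{proposition}\label{prop:layers}
Let $\mu$ be a layerwise-Wasserstein barycenter of compactly supported measures
$\mu_\alpha$ with $F_{\mu_\alpha}$ continuous. Then
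$F_\mu^{-1}=\sum_\alpha\lambda_\alpha F_{\mu_\alpha}^{-1}$, and for almost
every $l$ the layer $\tilde\mu_l$ is a barycenter of
$((\tilde\mu_1)_l,\dots,(\tilde\mu_m)_l)$.
\end{proposition}

\begin{proof}
The function $Q=\sum_\alpha\lambda_\alpha F_{\mu_\alpha}^{-1}$ is strictly
increasing. So for any measurable family of probability measures $\eta_l$, the
competitor $(\mathrm{id}\times Q)_\#(d\eta_l\,dl)$ has vertical quantile
function $Q$ and layers $\eta_l$. Taking $\eta_l=\tilde\mu_l$ and applying
\eqref{eqn:variance} to the quantile functions gives $F_\mu^{-1}=Q$. If the
second claim failed, some member of a countable $W_2$-dense set would do
strictly better than $\tilde\mu_l$ on a set of $l$ of positive measure. Using
it as $\eta_l$ on that set would improve on $\mu$.
\end{proof}

We need two facts about ordinary barycenters.

\begin{lemma}\label{lem:V}
We have $V(t\nu)=tV(\nu)$ for $t\ge0$, and $V(\nu+\sigma)\le V(\nu)+V(\sigma)$.
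On tuples supported in a fixed closed ball, $V$ is weak-$*$ continuous.
\end{lemma}

\begin{proof}
The first two claims hold because couplings can be scaled and added. On tuples
of probability measures in the ball, $V$ is bounded, and the triangle
inequality gives
$|V(\nu)^{1/2}-V(\sigma)^{1/2}|\le\max_\alpha W_2(\nu^\alpha,\sigma^\alpha)$.
Continuity extends to all masses by homogeneity.
\end{proof}

\begin{lemma}[no mass splitting]\label{lem:nosplit}
If $\eta$ is a barycenter of $\nu\neq0$, there is a map $T=(T_1,\dots,T_m)$
such that each $T_\alpha$ transports $\eta$ optimally to $\nu^\alpha$, and
$\Delta T(x)=x$ for $\eta$-almost every $x$.
\end{lemma}

\begin{proof}
Normalize the mass to $1$. Let $X$ have law $\eta$ and, given $X$, draw
$X_1,\dots,X_m$ independently, so that each $(X,X_\alpha)$ is an optimal
coupling of $\eta$ and $\nu^\alpha$. With
$\bar X=\sum_\alpha\lambda_\alpha X_\alpha$, identity \eqref{eqn:variance} gives
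\[
V(\nu)=\E|X-\bar X|^2+\sum_\alpha\lambda_\alpha\E|\bar X-X_\alpha|^2
\ge\E|X-\bar X|^2+V(\nu).
\]
Hence $\bar X=X$ almost surely, and
$0=\Var(\bar X\mid X)=\sum_\alpha\lambda_\alpha^2\Var(X_\alpha\mid X)$. Each
$X_\alpha$ is therefore a function $T_\alpha(X)$.
\end{proof}

\section{Skeletal root measures}\label{sec:skeletal}

The next two definitions are those of \cite[Section~3]{KPS}.

\begin{definition}
A \emph{weak skeletal root} of depth $\bar y$ is the union of the graphs of
finitely many Lipschitz \emph{limbs} $g_i:[a_i,b_i]\to\R^d$, $1\le i\le N$,
with $[a_i,b_i]\subseteq[0,\bar y]$, such that:
\begin{itemize}
\item[\bf S1] $a_1=0$, and $a_i>0$ for $i\ge2$;
\item[\bf S2] each $i\ge2$ has a \emph{parent} $j<i$, meaning that
$a_j<a_i<b_j$ and $g_j(a_i)=g_i(a_i)$.
\end{itemize}
\end{definition}

\begin{definition}
A probability measure $\mu$ is a \emph{weak skeletal root measure} if it is
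absolutely continuous with respect to one dimensional Hausdorff measure
$\mathcal H^1$, and its support lies in a weak skeletal root such that:
\begin{itemize}
\item[\bf W3] if $i\ne j$, $y\in(a_i,b_i]\cap(a_j,b_j]$ and $g_i(y)=g_j(y)$,
then at least one of $\mu_z(\{g_i(z)\})$ and $\mu_z(\{g_j(z)\})$ tends to $0$
as $z\to y^-$.
\end{itemize}
\end{definition}

The conditional probabilities $\mu_z$ are determined only almost everywhere, so
{\bf W3} is asked of some version of them. Equivalently, it holds for any
version once $z$ is kept outside a fixed null set, since on that set $\mu_z$
can be redefined as a point mass off the root. We read the limits in this way;
Remarks~\ref{rem:ghost} and~\ref{rem:null} give statements without null sets.
When we call $F_\mu$ bi-Lipschitz, we regard it as a map of $[0,\bar y]$ onto
$[0,1]$.

\subsection{Barycenters of skeletal root measures}

We can now state the result, which is \cite[Theorem~3.6]{KPS}.

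\begin{theorem}\label{thm:main}
Let $\mu_1,\dots,\mu_m$ be compactly supported weak skeletal root measures on
$\R^d\times\R_{\ge0}$. Suppose that, for each $\alpha$, the map
$F_{\mu_\alpha}$ is bi-Lipschitz and $l\mapsto(\tilde\mu_\alpha)_l$ is weak-$*$
continuous. Then every layerwise-Wasserstein barycenter $\mu$ of
$\mu_1,\dots,\mu_m$ is a weak skeletal root measure.
\end{theorem}

By Proposition~\ref{prop:layers}, $F_\mu$ is also bi-Lipschitz. In particular
$\mu\ll\mathcal H^1$, since an $\mathcal H^1$-null set projects to a Lebesgue
null set of depths. Moreover, Lipschitz graphs, null sets and the conditions
{\bf S1}, {\bf S2}, {\bf W3} are all preserved when we pass between the depth
and the variable $l$, so we work with $l$ from now on.

Write $g_i^\alpha$ for the limbs of $\mu_\alpha$ as functions of $l$, let $B$
be a closed ball containing all their values, and put
\[
\nu_l=(\nu^1_l,\dots,\nu^m_l)=((\tilde\mu_1)_l,\dots,(\tilde\mu_m)_l).
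\]
The measure $\nu_l^\alpha$ is concentrated on the finitely many points
$g^\alpha_i(l)$. This holds for almost every $l$ by assumption, and then for
every $l$ because the layers are continuous and the root is closed.

Our tool is the following pair of objects, which record when removing or adding
a point mass gives equality in the subadditivity of $V$.

\begin{definition}
For $(p,l)\in B^m\times[0,1]$, the \emph{removable mass} is
\[
M(p,l)=\max\big\{t\in[0,1]:\ t\bd_p\le\nu_l,\ \
V(\nu_l-t\bd_p)=V(\nu_l)-tV(\bd_p)\big\}.
\]
The \emph{contact set} is
\[
\Gamma=\big\{(p,l)\in B^m\times[0,1]:\ V(\nu_l+\bd_p)=V(\nu_l)+V(\bd_p)\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:key}
The following hold.
\begin{itemize}
\item[(i)] $M$ is well defined and upper semicontinuous, and $\Gamma$ is closed.
\item[(ii)] If $M(p,l)>0$, then $(p,l)\in\Gamma$.
\item[(iii)] If $(p,l)\in\Gamma$, $M(q,l)>0$ and $\Delta p=\Delta q$, then $p=q$.
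\item[(iv)] Every barycenter $\eta$ of $\nu_l$ has finite support, and each of
its atoms $x$ equals $\Delta q$ for some $q$ with $M(q,l)\ge\eta(\{x\})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $V$ and $l\mapsto\nu_l$ are continuous, the conditions defining $M$
and $\Gamma$ are closed in $(p,l,t)$ and in $(p,l)$, respectively. The value
$t=0$ is always allowed.

(ii) Let $t=M(p,l)$. By Lemma~\ref{lem:V}, the function
$s\mapsto V(\nu_l+s\bd_p)-sV(\bd_p)$ is convex and nonincreasing on
$[-t,\infty)$. It takes the same value at $-t$ and at $0$, so it is constant.
Now take $s=1$.

(iii) Let $t=M(q,l)$, $x=\Delta p=\Delta q$ and $\sigma=\bd_p+t\bd_q$. Using
\eqref{eqn:dirac}, then the hypotheses, then subadditivity, we get
\begin{align*}
\sum_\alpha\lambda_\alpha W_2^2\big((1+t)\delta_x,\sigma^\alpha\big)
&=V(\bd_p)+tV(\bd_q)\\
&=V(\nu_l+\bd_p)-V(\nu_l-t\bd_q)\le V(\sigma).
\end{align*}
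So the point mass $(1+t)\delta_x$ is a barycenter of $\sigma$. By
Lemma~\ref{lem:nosplit}, each
$\sigma^\alpha=\delta_{p_\alpha}+t\delta_{q_\alpha}$ is a point mass too; that
is, $p=q$.

(iv) The map $T$ of Lemma~\ref{lem:nosplit} takes finitely many values off an
$\eta$-null set, and $\Delta T(x)=x$, so $\eta$ has finite support. Let $x$ be
an atom of mass $t$, and let $q=T(x)$. The maps $T_\alpha$ carry $t\delta_x$ to
$t\bd_q$, and $\eta-t\delta_x$ to $\nu_l-t\bd_q\ge0$, at a total weighted cost
of $V(\nu_l)$. Hence $V(\nu_l)\ge tV(\bd_q)+V(\nu_l-t\bd_q)$, and subadditivity
gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the multi-indices $I=(i_1,\dots,i_m)$ for which the domains of the
limbs $g^\alpha_{i_\alpha}$ intersect in an interval $[a_I,b_I]$ of positive
length. On this interval set
\[
g_I=(g^1_{i_1},\dots,g^m_{i_m}),\qquad M_I(l)=M(g_I(l),l),\qquad
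\rho_I(l)=\dist\big((g_I(l),l),\Gamma\big);
\]
here $\Gamma\neq\emptyset$ by (ii) and (iv). The limbs of $\mu$ will be the
Lipschitz curves
\[
H_I=\Delta g_I+\rho_I\,v,
\]
for a vector $v\in\R^d$ chosen in Step 3.

\smallskip
\emph{Step 1: the $H_I$ form a weak skeletal root.}
List them in order of increasing $a_I$. We have $a_I=0$ exactly when
$I=(1,\dots,1)$, which is {\bf S1}. If $a_I>0$, replace each limb in $I$ that
starts at $a_I$ by its parent. The resulting $J$ satisfies $a_J<a_I<b_J$ and
$g_J(a_I)=g_I(a_I)$. Hence $H_J(a_I)=H_I(a_I)$, which is {\bf S2}.

\smallskip
\emph{Step 2: if $I\ne J$, $l\in(a_I,b_I]\cap(a_J,b_J]$ and $H_I(l)=H_J(l)$,
then $M_I(z)$ or $M_J(z)$ tends to $0$ as $z\to l^-$.}
If $M_I(l)$ or $M_J(l)$ vanishes, this follows from upper semicontinuity.
Otherwise $\rho_I(l)=\rho_J(l)=0$ by (ii), and so $g_I(l)=g_J(l)$ by (iii).
Choose $\alpha$ with $i_\alpha\ne j_\alpha$. These two limbs of $\mu_\alpha$
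meet at $l$, and the claim follows from {\bf W3} for $\mu_\alpha$, because the
definition of $M$ gives
\[
M_I(z)\le\nu_z^\alpha(\{g^\alpha_{i_\alpha}(z)\}),\qquad
M_J(z)\le\nu_z^\alpha(\{g^\alpha_{j_\alpha}(z)\}).
\]

\smallskip
\emph{Step 3: for a suitable $v$ and almost every $l$, the layer $\tilde\mu_l$
is concentrated on the points $H_I(l)$, and $\tilde\mu_l(\{H_I(l)\})\le M_I(l)$.}
For fixed $I$ and $J$, the Borel sets
\begin{equation}\label{eqn:bad}
\{l:\ \rho_I(l)>0,\ \ \Delta g_I(l)+\rho_I(l)v=\Delta g_J(l)\}
\end{equation}
are disjoint for different $v$, so only countably many have positive measure.
Fix a $v$ for which they are null for all $I,J$. Take $l$ outside these sets,
not an endpoint of the domain of any limb, and such that $\tilde\mu_l$ is a
barycenter of $\nu_l$. By Proposition~\ref{prop:layers}, almost every $l$
qualifies.

By (iv), $\tilde\mu_l$ has finite support. Let $x$ be one of its atoms, and
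take $q$ as in (iv). Each $q_\alpha$ is an atom of $\nu^\alpha_l$, so
$q=g_J(l)$ for some $J$, and $x=\Delta g_J(l)=H_J(l)$ by (ii). If $I$ is any
index with $H_I(l)=x$, then $\rho_I(l)=0$, since $l$ is not in
\eqref{eqn:bad}. Now (iii) gives $g_I(l)=q$, and therefore
$\tilde\mu_l(\{x\})\le M(q,l)=M_I(l)$.

\smallskip
Steps 1 and 3 show that $\mu$ is supported on a weak skeletal root, and
Steps 2 and 3 give {\bf W3}.
\end{proof}

\subsection{Comparison with the ghost}\label{sec:comparison}

Nothing in this subsection is needed for the theorem. For $v=0$, our limbs
become the curves $G_I=\Delta g_I$, which make up the \emph{ghost} of
\cite{KPS}. The reason for the term $\rho_Iv$ is that the ghost itself can
violate {\bf W3}.

\begin{example}
Let $d=1$, $m=2$ and $\lambda_1=\lambda_2=\frac12$. Let $\mu_1=\mu_2$ have
uniform vertical marginal on $[0,1]$, a stem $g_1=0$ on $[0,1]$, and branches
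$g_2(y)=-g_3(y)=y-\frac12$ on $[\frac12,1]$. For $y>\frac12$, give each limb a
third of the layer. The barycenter is $\mu_1$ itself. On $(\frac12,1]$ the
curves $G_{(1,1)}$ and $G_{(2,3)}$ coincide, and both pass through atoms of
mass $\frac13$.
\end{example}

In the last two remarks, suppose that the continuous layers $\nu_l^\alpha$
satisfy {\bf W3} with no exceptional set, so that Step 2 holds with ordinary
limits. For every $l$, let $\eta_l$ be an arbitrary barycenter of $\nu_l$.

\begin{remark}\label{rem:ghost}
The property of the ghost established in \cite[Lemma~3.9]{KPS} is the
following. If $l\in(a_I,b_I]\cap(a_J,b_J]$, $G_I(l)=G_J(l)$ and
$\lim_{z\to l^-}\eta_z(\{G_I(z)\})>0$, then
\[
\lim_{z\to l^-}\eta_z\big(\{G_J(z)\}\setminus\{G_I(z)\}\big)=0 .
\]
This follows from Step 2 with $v=0$, in every dimension and with no exceptional
set. If it failed, then along a sequence $z\to l^-$ the points $G_I(z)$ and
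$G_J(z)$ would be distinct atoms with masses bounded away from $0$. By (iv),
along a subsequence they would equal $G_{I'}(z)$ and $G_{J'}(z)$, for fixed
$I'\ne J'$ with $M_{I'}(z)$ and $M_{J'}(z)$ bounded away from $0$. In the limit
$G_{I'}(l)=G_{J'}(l)$, contradicting Step 2.
\end{remark}

\begin{remark}\label{rem:null}
The root formed by the $H_I$ does not depend on which barycenter $\mu$ is
chosen. When $d\ge2$, the sets \eqref{eqn:bad} can even be made empty: the
locally Lipschitz curves $(G_J-G_I)/\rho_I$, defined where $\rho_I>0$, have
Lebesgue null images in $\R^d$, and we may take $v$ outside these images.
Step 3 then applies to $\eta_l$ for all but finitely many $l$, so {\bf W3}
holds for the layers $\eta_l$ with ordinary limits.
\end{remark}

\end{document}
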